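# Almost periodicity of the computational order of convergence of analytic iterative processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider iterative processes for nonlinear systems, in any dimension and with any finite memory, whose iteration function is analytic at the solution. We assume that the order $\rho$, defined from the Taylor expansions of the iterates, satisfies $1<\rho<\infty$. We prove that, from almost every nearby starting point,
$$\log\|x_n-x^*\|=-\rho^n(\psi(n)+o(1)),$$
where $\psi$ is an almost periodic sequence bounded away from zero. No nondegeneracy of the error equation is required. For Newton's method and the Secant-like methods under these hypotheses, the computational order of convergence is therefore asymptotically almost periodic, with geometric mean $\rho$. Examples show that the oscillation does occur, and that the result fails for piecewise polynomial iterations.

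## 1. Introduction

A solution $x^*$ of a nonlinear system $F(x)=0$, with $F:D\subseteq\mathbb R^m\to\mathbb R^m$, is usually approximated by Newton's method or by a variant in which a divided difference replaces the derivative. Hernández-Verón, Hueso and Martínez [11] proposed the family
$$x_{n+1}=x_n-[x_n-\lambda(x_n-x_{n-1}),\,x_n+\lambda(x_n-x_{n-1});F]^{-1}F(x_n),\tag{1.1}$$
which joins Newton's method ($\lambda=0$) to Kurchatov's ($\lambda=1$). They use three measures of speed for the errors $e_n=x_n-x^*$.

- The *local order* is read from the leading term of the error equation.
- The *exact R-order* is $\rho$ if $Aa^{\rho^n}\le\|e_n\|\le Bb^{\rho^n}$ for some $A,B>0$ and $a,b\in(0,1)$.
- The *computational order* is the sequence
$$p_n=\frac{\log(\|x_{n+1}-x_n\|/\|x_n-x_{n-1}\|)}{\log(\|x_n-x_{n-1}\|/\|x_{n-1}-x_{n-2}\|)}.\tag{1.2}$$

For scalar equations these notions are well understood [3, 9]. It is pointed out in [11] that, for systems, the local order has no a priori relation to the R-order. Indeed, the leading multilinear term can vanish on the very errors that the method produces. The sequence $p_n$ may then fail to converge, and one would like to know what it does instead.

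The closest results come from holomorphic dynamics. Hubbard and Papadopol [13] treated superattracting fixed points with a nondegenerate leading term. For maps of two variables whose Jacobian is not identically zero, Favre and Jonsson [7] proved that orbits outside a pluripolar set have an exact R-order. For the same maps, Gignac and Ruggiero [8] proved that the vanishing orders of the iterates eventually satisfy a linear recurrence. Both works use the fact that valuations in two variables form a tree, whereas (1.1) acts on $2m$ variables. Moreover, an exact R-order determines $\log\|e_n\|$ only up to a bounded factor, which is too coarse to describe $p_n$.

Our main objective is an asymptotic formula in every dimension. For an analytic process of finite order $\rho>1$ and almost every nearby starting point, we prove that
$$\log\|e_n\|=-\rho^n(\psi(n)+o(1)),\qquad \psi\text{ almost periodic},\quad\inf\psi>0.\tag{1.3}$$
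The same formula holds for any analytic quantity that vanishes at the solution, such as one component of the residual, unless that quantity decays faster than $e^{-D\rho^n}$ for every $D$. A second objective is to deduce the behavior of (1.2). We obtain that $\psi$ has period at most two in the setting of [8]. We do not decide whether it is always periodic in higher dimension.

The use of a fixed valuation comes from [7], and the aim of proving equicontinuity comes from [8]. In place of the tree we use approximation by multiplier ideals, as in Demailly [5] and Ein, Lazarsfeld and Smith [6], and a Wronskian estimate in the spirit of Cartan [2].

Section 2 defines $\rho$ and finds an analytic set that attracts all nearby orbits. Section 3 gives lower bounds on that set. Section 4 studies typical orbits, and Section 5 proves the main results. Examples and conclusions follow.

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, $B(z,\delta)$ is a complex Euclidean ball, and $f^n$ is the $n$-th iterate of $f$. The positive constants $c,C$ may change from line to line.

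## 2. The order of an analytic iterative process

Consider $x_{n+1}=\Phi(x_n,\dots,x_{n-j+1})$ in $\mathbb K^m$. Put $N=mj$ and $z_n=(e_n,\dots,e_{n-j+1})$, so that $z_{n+1}=f(z_n)$. Let $\operatorname{ord}$ denote the order of vanishing at $0$, and let $c_n=\operatorname{ord}f^n$. Since $c_{n+k}\ge c_nc_k$, the limit
$$\rho=\lim c_n^{1/n}=\sup c_n^{1/n}$$
exists. We assume the following conditions (A):

**(A1)** $\Phi$ is analytic near $(x^*,\dots,x^*)$ and takes the value $x^*$ there.

**(A2)** $1<\rho<\infty$.

The inequality $\rho>1$ means that $f'(0)$ is nilpotent. After a linear change of variables, we may therefore suppose that $f$ is holomorphic on $B(0,1)\subset\mathbb C^N$, with $\|f'\|\le1/2$. Schwarz's lemma gives $\|f^n(z)\|\le\|z\|^{c_n}$. Thus the condition $\rho<\infty$ only excludes processes all of whose nearby orbits have infinite R-order. Starting points are taken in $\mathcal D=\{z\in\mathbb K^N:\|z\|<1/4\}$.

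A sequence is called *negligible* if it is $O(e^{-D\rho^n})$ for every $D$.

### 2.1. Valuations and known results

Let $\mathcal O$ be the ring of holomorphic germs at $0$, with maximal ideal $\mathfrak m$. A *valuation* is a map $\nu:\mathcal O\to[0,\infty]$ such that
$$\nu(gh)=\nu(g)+\nu(h),\qquad \nu(g+h)\ge\min\{\nu(g),\nu(h)\},$$
with $\nu(0)=\infty$, $\nu=0$ on $\mathbb C^*$, and $0<\nu(\mathfrak m)<\infty$. On an ideal or a tuple, $\nu$ means the minimum over its members. Note that $\nu\ge\nu(\mathfrak m)\operatorname{ord}$. We set
$$T\nu(h)=\rho^{-1}\nu(h\circ f).$$

The graded ring $\operatorname{gr}_\nu=\bigoplus_\gamma\{\nu\ge\gamma\}/\{\nu>\gamma\}$ is a domain. The class of $h$ in degree $\nu(h)$ is its *initial form* $\operatorname{in}_\nu h$. This ring has transcendence degree at most $N$: initial forms are represented by polynomials, and the lowest weight part of a relation among $N+1$ polynomials relates their initial forms. Recall that a surjection between $\mathbb C$-domains of equal finite transcendence degree is injective.

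A basis $(h_i)$ of a finite-dimensional space is *adapted* to $\nu$ if $\nu(\sum a_ih_i)=\min_{a_i\ne0}\nu(h_i)$. Any two valuations have a common adapted basis, since any two flags do.

We use four known facts.

**(T1)** ([1, Section 1], [14].) Given finitely many ideals, each containing a power of $\mathfrak m$, there are a modification $\pi$ above $0$ and a finite contractible simplicial complex $\Sigma$ of valuations with the following properties.

- For each open simplex there are local coordinates $y$ at a point of $\pi^{-1}(0)$ in which its members are monomial:
$$w(h)=\min\{\langle\kappa,\beta\rangle:y^\beta\text{ occurs in }h\circ\pi\},\qquad\kappa\in[0,\infty)^N.$$
- The functions $w\mapsto w(h)$ are continuous on $\Sigma$. Each $w\in\Sigma$ satisfies $w(\mathfrak m)=1$ and $w\le C_w\operatorname{ord}$.
- There is a map $\operatorname{ret}$ from valuations to positive multiples of members of $\Sigma$, continuous for pointwise convergence on polynomials. It satisfies $\operatorname{ret}\nu\le\nu$, with equality on $\mathfrak m$ and on the given ideals.

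**(T2)** ([1, 5, 15].) For a nonzero tuple $h$ and $c>0$, let $\mathcal J(h,c)$ be the ideal of germs $u$ for which $|u|^2\|h\|^{-2c}$ is integrable near $0$. Then
$$\nu(\mathcal J(h,c))\le c\,\nu(h),\qquad w(\mathcal J(h,c))\ge c\,w(h)-A_w\tag{2.1}$$
for every valuation $\nu$ and every $w\in\Sigma$, where $A_w>0$ depends only on $w$.

Moreover, let $U$ be plurisubharmonic on a ball, with $U(a)>-\infty$. By the Ohsawa–Takegoshi theorem, there is a holomorphic $u$ with $|u(a)|=e^{U(a)}$ and $\int|u|^2e^{-2U}\le C$, where $C$ depends only on the ball.

**(T3)** ([10].) Let $K$ be a compact subset of a connected complex manifold. The nonpositive plurisubharmonic functions $U$ with $\sup_KU\ge-1$ are bounded in $L^1_{\rm loc}$. By the three circles theorem, their suprema on coordinate balls of small radius $\delta$, centered in a compact set, are at least $-C\log(1/\delta)$. On $B(0,1)$ they satisfy $\int_{\mathcal D}|U|\le C$. For $\mathbb K=\mathbb R$, this follows from the Chern–Levine–Nirenberg inequality.

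**(T4)** ([4].) A bounded sequence on $\mathbb Z$ is *almost periodic* if its translates form a totally bounded subset of $\ell^\infty(\mathbb Z)$. Such a sequence has a mean value and countably many frequencies. It returns arbitrarily close to each of its values with bounded gaps. If it is nonnegative and has mean zero, it vanishes.

### 2.2. The attracting set

**Proposition 2.1.** *Under conditions (A), there are a complex $\Sigma$ as in (T1) and $v\in\Sigma$ such that $Tv\ge v$ and $v(f^n)=\rho^n$ for all $n$.*

*Proof.* Take an integer $L>\rho^N$ and apply (T1) to the ideals $(f^i)+\mathfrak m^L$, $0\le i<N$. Write $f_*w(h)=w(h\circ f)$. By the Lefschetz theorem, the continuous map $w\mapsto\operatorname{ret}(f_*w)/w(f)$ of $\Sigma$ has a fixed point $v$.

Put $\sigma=v(f)\ge1$. Then $f_*v\ge\sigma v$, so $C_vc_n\ge v(f^n)\ge\sigma^n$, and hence $\sigma\le\rho$. Equality on the chosen ideals gives
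$$\min\{v(f^{i+1}),L\sigma\}=\sigma\min\{v(f^i),L\},\qquad 0\le i<N.$$
Therefore $v(f^i)=\sigma^i$ for $i\le N$.

Composition with $f$ induces an endomorphism $\bar f$ of $\operatorname{gr}_v$ that multiplies degrees by $\sigma$. By the above, the initial form $b$ of some coordinate has degree one and satisfies $\bar f^Nb\neq0$. So the decreasing domains $\bar f^i(\operatorname{gr}_v)$, $0\le i\le N$, have transcendence degrees between $1$ and $N$. Two consecutive degrees agree, and $\bar f$ is injective on the larger of these two domains.

It follows that $\bar f^nb\ne0$ for all $n$. Thus $c_n\le v(f^n)=\sigma^n$, and $\sigma=\rho$. □

In particular there is $\vartheta\in(0,1]$ such that
$$c_n\ge\vartheta\rho^n,\qquad\|f^n(z)\|\le e^{-\vartheta\rho^n}\quad(z\in\mathcal D).\tag{2.2}$$
The sequence $T^nv$ increases to a valuation $\mu$ with $T\mu=\mu$ and $\mu(\mathfrak m)=1$. The ideal
$$P=\{\mu=\infty\}=\{h:\rho^{-n}\operatorname{ord}(h\circ f^n)\to\infty\}$$
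is prime and differs from $\mathfrak m$. Also, $h\in P$ if and only if $h\circ f\in P$.

Let $V$ be an irreducible representative of the zero set of $P$ in a small ball. It has positive dimension, possibly $N$, and $f(V)\subset V$. Łojasiewicz's inequality and Schwarz's lemma, applied to generators of $P$, give for large $k$
$$\operatorname{dist}(f^k(z),V)\le C\|z\|^{M_k\rho^k}\quad(\|z\|<1),\qquad M_k\to\infty.\tag{2.3}$$
Hence $\varepsilon_n=\sup_{\|z\|\le1/2}\operatorname{dist}(f^n(z),V)$ is negligible.

## 3. Lower bounds on the attracting set

We first show that a function outside $P$ does not decay too fast along $V$.

**Lemma 3.1.** *If $h\in\mathcal O\setminus P$ and $\delta$ is small, then $\sup_{V\cap B(0,\delta)}|h\circ f^n|\ge e^{-C\rho^n}$ for all $n$.*

*Proof.* We may assume $h\in\mathfrak m$. Choose $h_1=h,h_2,\dots,h_d$ whose initial forms are a transcendence basis of $\operatorname{gr}_\mu$. Each $\operatorname{in}_\mu(h_i\circ f)$ is nonzero and algebraic over them. So there are weighted homogeneous polynomials
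$$Q_i(X,Y)=A_i(X)+YB_i(X,Y),\qquad A_i\ne0,$$
of degree $\gamma_i$ for the weights $\mu(h_1),\dots,\mu(h_d),\rho\mu(h_i)$, such that $R_i=Q_i(h_1,\dots,h_d,h_i\circ f)$ satisfies $\mu(R_i)>\gamma_i$.

*Step 1: a monomial valuation below $\mu$.* Choose $l$ and $\eta>0$ with $T^lv(R_i)\ge\gamma_i+2\eta$ for all $i$. Put $\tau=A_v/\eta$, and take an integer $D\ge\tau\max_i(\gamma_i+\eta)$. Let $\mathcal H$ consist of the $h_i$, the $R_i\circ f^n$ with $n<l$, and a $\mu$-adapted basis of the polynomials of degree less than $D$.

By [12], the germ $V$ has a projective resolution on which $\mathfrak m$ and the members of $\mathcal H\setminus P$ define divisors supported on one simple normal crossings divisor. Let $E_1,\dots,E_k$ be its components through the center of $\mu$. Let $Z$ be the component of their intersection that contains this center. It lies over $0$, so it is a smooth projective variety.

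Let $w$ be the monomial valuation along $Z$ with weights $\mu(E_i)>0$, regarded as a valuation on $\mathcal O$ that is infinite on $P$. Then $w\le\mu$, with equality on $\mathfrak m$ and $\mathcal H$ [14, Section 4]. Taylor truncation gives $w\ge\min\{\mu,D\}$ on $\mathcal O$.

We claim that
$$T^nw(R_i)>\gamma_i\quad\text{for all }n.\tag{3.1}$$
This is clear if $n<l$ or $R_i\circ f^n=0$. Otherwise put $\mathcal J=\mathcal J(R_i\circ f^n,\tau\rho^{-n})$. By (2.1),
$$\mu(\mathcal J)\ge v(\mathcal J)\ge\tau(\gamma_i+\eta),$$
and therefore $\tau T^nw(R_i)\ge w(\mathcal J)\ge\tau(\gamma_i+\eta)$.

*Step 2: $T^nw(h_i)=\mu(h_i)$ for all $n$ and $i$.* This holds for $n=0$. Suppose it holds for $\nu=T^nw$, and recall that $\nu\le\mu$. Both $\nu$ and $\mu$ then take the value $\gamma_i$ on $A_i(h_1,\dots,h_d)$. By (3.1), both take that value on the product $(h_i\circ f)B_i(h_1,\dots,h_d,h_i\circ f)$. Since $\nu\le\mu$, they agree on each factor, which is the assertion for $n+1$.

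*Step 3: the size of the initial forms.* Put $b_{i,n}=\operatorname{in}_w(h_i\circ f^n)$, and let $\mathcal B$ be the algebra generated by these elements. By (3.1), $Q_i(b_{1,n},\dots,b_{d,n},b_{i,n+1})=0$, and the constant term of this equation for $b_{i,n+1}$ is nonzero. So $\mathcal B$ has transcendence degree at most $d$.

By Step 2, the natural map $\operatorname{gr}_w\to\operatorname{gr}_\mu$ sends $b_{i,n}$ to $\operatorname{in}_\mu(h_i\circ f^n)$. The image of $\mathcal B$ has transcendence degree $d$, so this map is injective on $\mathcal B$. Composition with $f$ is injective on $\operatorname{gr}_\mu$. Hence $Sb_{i,n}=b_{i,n+1}$ defines an injective endomorphism $S$ of $\mathcal B$.

An initial form $b$ of degree $\gamma\ge1$ for $w$ is a regular function on the normal bundle $Y$ of $Z$, of degree at most $C\gamma$ on the fibers. For fixed compact sets $K,K'\subset Y$ with nonempty interior,
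$$\sup_K|b|\le e^{C\gamma}\sup_{K'}|b|.\tag{3.2}$$
Indeed, take a compact ball bundle over $Z$ containing both sets. Doubling its radius multiplies $\sup|b|$ by at most $2^{C\gamma}$. So (T3) applies to $\gamma^{-1}\log|b|$, normalized to have supremum zero on the doubled bundle.

The fraction field of $\mathcal B$ lies in $\mathbb C(Y)$, so it is generated by finitely many $u_1,\dots,u_s\in\mathcal B$. The maps $\alpha=(u_i)$ and $\alpha'=(Su_i)$ are dominant morphisms from $Y$ to $\operatorname{Spec}\mathbb C[u_1,\dots,u_s]$. By generic smoothness, there are closed coordinate balls $K,K'\subset Y$ with $\alpha(K')\subset\alpha'(K)$.

Every $b\in\mathcal B$ is a rational function of $\alpha$, and $Sb$ is the same function of $\alpha'$. Evaluating on the dense subset of $K'$ where the denominator is nonzero gives $\sup_{K'}|b|\le\sup_K|Sb|$. Together with (3.2), this yields
$$\sup_K|b_{1,n+1}|\ge e^{-C\rho^n}\sup_K|b_{1,n}|.$$
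Summing the exponents and using (3.2) again, we get $\sup|b_{1,n}|\ge e^{-C\rho^n}$ on any fixed coordinate polydisc of $Y$. On a small polydisc centered on $Z$, Cauchy's inequalities bound $b_{1,n}$ by $C\sup_{V\cap B(0,\delta)}|h\circ f^n|$. □

From now on we fix a tuple $g$ of germs in $\mathfrak m$, with a component $g_0\notin P$.

The generic rank of $f^k|_V$ is positive and nonincreasing in $k$. Choose $q\ge1$ such that it takes the same value $r$ for $k=q$ and $k=q+1$. Choose a linear map $p:\mathbb C^N\to\mathbb C^r$ such that $p\circ f^q|_V$ and $p\circ f^{q+1}|_V$ both have generic rank $r$. Define the uniformly bounded forms
$$\omega_n=d(p_1\circ f^n)\wedge\dots\wedge d(p_r\circ f^n).$$
Part (c) of the next lemma trades a perturbation of the $n$-th iterate for a perturbation of the starting point.

**Lemma 3.2.** *There is a multiple $\Delta\notin P$ of $g_0$ with the following properties, for large $n$.*

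*(a) On $B(0,1/2)$ we have $\|\omega_{n+q+1}\|\ge c|\Delta\circ f^n|\,\|\omega_{n+q}\|-\varepsilon_n'$, with $\varepsilon'_n$ negligible.*

*(b) $\sup_{B(0,1/2)}\|\omega_n\|\ge e^{-C\rho^n}$.*

*(c) Let $\eta$ be smaller than a fixed constant, and let $\|z'\|\le1/3$. Suppose that*
$$|\Delta(f^n(z'))|\ge\eta,\quad\|\omega_{n+q}(z')\|\ge\eta,\quad\varepsilon_n\le\eta^4,\quad\|y-f^n(z')\|\le\eta^4.$$
*Then there is $z''$ with $\|z''-z'\|\le\eta$ and*
$$\|f^q(y)-f^{n+q}(z'')\|\le\eta^{-2}(\operatorname{dist}(y,V)+\varepsilon_n).$$

*Proof.* At a generic point of $V$, the restrictions of $df^q$, $df^{q+1}$, $d(p\circ f^q)$ and $d(p\circ f^{q+1})$ have the same kernel. So $\omega_q|_V$ and $\omega_{q+1}|_V$ are nonzero and proportional. Clearing denominators and torsion gives $\Delta_1,\Delta_2\notin P$ with
$$\Delta_1\omega_{q+1}-\Delta_2\omega_q\in P\,\Omega^r+dP\wedge\Omega^{r-1},\tag{3.3}$$
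where $\Omega^r$ is the module of germs of $r$-forms.

Choose a tuple $\varphi$ of $N-\dim V$ members of $P$, and a linear map $p'$, such that $\Theta=(\varphi,p\circ f^q,p')$ maps to $\mathbb C^N$ and has Jacobian $\Delta_3\notin P$. Put $\Delta=g_0\Delta_2\Delta_3$.

Pull back (3.3) by $f^n$. The right side becomes negligible, which proves (a). It also vanishes on restriction to $V$. Integrate logarithms of the resulting identity over a small ball in the regular part of $V$. By Lemma 3.1 and (T3), applied on a resolution of $V$,
$$\int\log\big\|\omega_{n+q+1}|_V\big\|\ge\int\log\big\|\omega_{n+q}|_V\big\|-C\rho^n,\qquad n\ge0.$$
This proves (b).

For (c) we use the inverse function theorem in the following form. Suppose that a holomorphic map is uniformly bounded on a fixed ball about $a$, and that a Jacobian minor of full target size has modulus at least $c\eta$ at $a$. Then the map has a right inverse, with Lipschitz constant $C/\eta$, on a polydisc of radius $c'\eta^2$ about the image of $a$.

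Applying this to $p\circ f^{n+q}$ at $z'$, we find $z''$ with $\|z''-z'\|\le C\eta^3$ and $p(f^{n+q}(z''))=p(f^q(y))$.

Applying it to $\Theta$ at $f^n(z')$, we obtain a chart containing a ball of radius $c\eta^2$ about that point. The chart contains $y$ and $y''=f^n(z'')$, and it meets $V$. In it, $V$ coincides with the connected manifold $\{\varphi=0\}$, because their dimensions agree. Since $f^q|_V$ has rank $r$, it depends there only on the coordinates $p\circ f^q$.

Now replace the $\varphi$-coordinates of $y$ and $y''$ by zero. This moves each point by at most $C\eta^{-1}(\operatorname{dist}(y,V)+\varepsilon_n)$, and the two new points have the same image under $f^q$. □

## 4. Local behavior from almost every starting point

**Lemma 4.1.** *Let $H_n$ be uniformly bounded holomorphic functions on $B(0,1)$. For almost every $z\in\mathcal D$, all $\epsilon,D>0$ and all large $n$,*
$$|H_n(z')-H_n(z)|\le\tfrac12|H_n(z)|+e^{-D\rho^n}\qquad\text{if }\|z'-z\|\le e^{-\epsilon\rho^n}.$$

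*Proof.* We may fix an integer $D$. Approximate $H_n$ on $B(0,1/2)$, within $e^{-(D+1)\rho^n}$, by a Taylor polynomial $Q_n$ of degree at most $d_n=\lceil C\rho^n\rceil$.

For a polynomial $Q$ of degree at most $d\le\Lambda$, the subset of $\mathcal D$ where $|\partial_iQ|>\Lambda|Q|$ has measure at most $Cd^2/\Lambda$. Indeed, on each line parallel to the $i$-th axis, its points lie within $d/\Lambda$ of a root.

Apply this to all derivatives of $Q_n$, with $\Lambda_n=n^2d_n^{N+2}$. By the Borel–Cantelli lemma, almost every $z$ satisfies $|\partial^\alpha Q_n(z)|\le\Lambda_n^{|\alpha|}|Q_n(z)|$ for all $\alpha$, once $n$ is large. Since $\Lambda_ne^{-\epsilon\rho^n}\to0$, Taylor's formula finishes the proof. □

For $z\in\mathcal D$ and $z_n=f^n(z)$, put
$$\ell_n(h)=-\rho^{-n}\log\|h(z_n)\|,\qquad a_n=-\rho^{-n}\log\|\omega_n(z)\|,$$
$$b_n=\max_{0\le i\le q}\max\{\ell_{n+i}(\Delta),a_{n+i}\}.$$
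For $h\in\{g,\Delta\}$ and integers $\tau\ge1$, $k\ge0$, write $\mathcal J^h_{\tau,k}=\mathcal J(h\circ f^k,\tau\rho^{-k})$. Let $\mathcal G$ be a countable set containing $\Delta$, the components of $g$, and generators of all these ideals.

Call $z$ *regular* if $\liminf b_n<\infty$ and the conclusion of Lemma 4.1 holds for the coefficients of $\omega_n$ and for every sequence $u\circ f^n$, $u\in\mathcal G$. Lemmas 3.1 and 3.2(b), together with (T3), bound $\int_{\mathcal D}|b_n|$. By Fatou's lemma, almost every $z\in\mathcal D$ is regular.

Given a regular $z$ and a free ultrafilter on $\mathbb N$, take limits in $[0,\infty]$ along it:
$$\nu_k(h)=\lim\ell_{n+k}(h),\qquad\bar a_k=\lim a_{n+k},\qquad\bar b_k=\lim b_{n+k}\qquad(k\in\mathbb Z).$$
We call these data a *limit orbit*. "For most $n$" means on a member of the ultrafilter. Translates of limit orbits are limit orbits, and
$$\nu_{k+1}=T\nu_k,\qquad\vartheta\le\nu_k(\mathfrak m)\le\nu_k(g)\le\nu_k(\Delta)\le\bar b_k.$$
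In particular $\nu_k$ is a valuation when $\bar b_k<\infty$. Lemma 3.2(a) gives
$$\bar a_{k+q+1}\le\rho^{-1}\bar a_{k+q}+\nu_k(\Delta).\tag{4.1}$$

**Lemma 4.2.** *There is $C_0\ge1$ such that every limit orbit satisfies $\bar b_k\le C_0\max\{1,\bar b_i\}$ for $i\le k$.*

*Proof.* We may suppose that $i=0$ and $\bar b_0<t$, with $1\le t<\infty$. Put $\eta=e^{-t\rho^{n+q}}$, and fix $k\ge q$ and $D$. Lemma 3.2(c) with $z'=z$, followed by Lemma 4.1, gives for most $n$
$$\sup_{V\cap B(z_n,\eta^4)}|\Delta\circ f^k|\le2|\Delta(z_{n+k})|+2e^{-D\rho^{n+k}}.$$
The set on the left contains the image of a coordinate ball of radius $c\eta^4$ in a resolution of $V$. By Lemma 3.1 and (T3), the supremum is at least $e^{-Ct\rho^{n+k}}$, with $C$ independent of $k$, $t$ and $z$.

Taking $D>Ct$ gives $\nu_k(\Delta)\le Ct$. Then (4.1) gives $\bar a_k\le C't$ for all $k\ge0$. □

For a valuation $\nu$ and $s\ge1$, define
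$$\nu^s(h)=\min_\alpha\{\nu(\partial^\alpha h)+s|\alpha|\}.$$
This is a valuation by Gauss's lemma. It satisfies
$$\nu^s\le\nu,\qquad\nu^s\le s\operatorname{ord},\qquad\nu^s(\partial_ih)\ge\nu^s(h)-s.\tag{4.2}$$
For a limit orbit, Cauchy's inequalities and Taylor's formula show that
$$\nu_0^s(h)=-\lim\rho^{-n}\log\sup_{B(z_n,e^{-s\rho^n})}|h|.\tag{4.3}$$

Let $\Omega_t$ be the set of limit orbits, from all regular points, with $\bar b_k<t$ for every $k\in\mathbb Z$. The point of the next lemma is that $s$ does not depend on $k$.

**Lemma 4.3.** *For all $t,D\ge1$ there is $s=s(t,D)$ such that every orbit in $\Omega_t$ satisfies*
$$T^k(\nu_0^s)(u)\ge\min\{\nu_k(u),D\}\qquad(k\ge0,\ u\in\mathcal G).$$

*Proof.* Put $L=\max\{D,4(t+1)\rho^q\}$ and $L'=(L+2t+2)\rho^q+1$. Choose $k_1$ so that (2.3) holds with $\vartheta M_k>L'$ for $k\ge k_1$. Take $s>L'\rho^{k_1}$, and let $y\in B(z_n,e^{-s\rho^n})$. The assertions below hold for each fixed $k$ and most $n$, uniformly in $y$.

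First,
$$\operatorname{dist}(f^k(y),V)\le e^{-L'\rho^{n+k}}.$$
For $k\ge k_1$ this follows from (2.2) and (2.3). For $k<k_1$ the distance is at most $e^{-s\rho^n}+\varepsilon_{n+k}$.

We claim that there is $z^{(k)}$ with
$$\|z^{(k)}-z\|\le ke^{-\rho^n},\qquad\|f^k(y)-f^{n+k}(z^{(k)})\|\le e^{-L\rho^{n+k}}.$$
For $k<q$ take $z^{(k)}=z$. Suppose the claim holds for $k$, and put $\eta=e^{-(t+1)\rho^{n+k+q}}$. By Lemma 4.1, both $|\Delta(f^{n+k}(z^{(k)}))|$ and $\|\omega_{n+k+q}(z^{(k)})\|$ are at least $\eta$. Also $e^{-L\rho^{n+k}}\le\eta^4$. Lemma 3.2(c) therefore supplies $z^{(k+q)}$, with error at most
$$2\eta^{-2}e^{-L'\rho^{n+k}}\le e^{-L\rho^{n+k+q}}.$$

The claim and Lemma 4.1 give $|u(f^k(y))|\le2|u(z_{n+k})|+Ce^{-D\rho^{n+k}}$. Now use (4.3). □

For a subspace $E\subset\mathcal O$ of finite dimension $d$, let $\mathcal W(E)$ be the ideal generated by the Wronskians $\det(\partial^{\alpha_i}h_k)_{i,k=1}^d$, with $h_k\in E$ and $|\alpha_i|<d$.

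**Lemma 4.4.** *The ideal $\mathcal W(E)$ is nonzero. Let $w\le\nu^s$ be a positive multiple of a member of a complex $\Sigma$, and suppose that $w$ and $\nu^s$ agree on $\mathcal W(E)$. Then $\nu^s\le w+d^2s$ on $E$.*

*Proof.* In the coordinates of (T1), order monomials by weight, then by degree, then lexicographically. Choose a basis $(h_k)$ of $E$ such that the $h_k\circ\pi$ have distinct first exponents $\beta_k$. This basis is adapted to $w$.

Choose polynomials $Q_i$ of degree less than $d$ with $Q_i(\beta_k)=\delta_{ik}$. The determinant
$$\det\big(Q_i(y_1\partial_{y_1},\dots,y_N\partial_{y_N})(h_k\circ\pi)\big)$$
has first exponent $\sum\beta_k$. By the chain rule, it belongs to the ideal generated by the pullback of $\mathcal W(E)$. So $\mathcal W(E)\neq0$ and $w(\mathcal W(E))\le\sum w(h_k)$.

This sum is the same for all bases adapted to $w$, so we may replace $(h_k)$ by a basis adapted to both valuations. By (4.2),
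$$\sum\nu^s(h_k)-d^2s\le\nu^s(\mathcal W(E))=w(\mathcal W(E))\le\sum w(h_k).$$
The differences $\nu^s(h_k)-w(h_k)$ are nonnegative, so each is at most $d^2s$. Since the basis is adapted, the bound extends to $E$. □

**Proposition 4.5.** *Let $t\ge1$ and $h\in\{g,\Delta\}$.*

*(a) The sequences $(\nu_k(h))_{k\in\mathbb Z}$ arising from $\Omega_t$ form a totally bounded subset of $\ell^\infty(\mathbb Z)$. In particular, they are almost periodic.*

*(b) For each orbit in $\Omega_t$ and each $\epsilon>0$, most $n$ satisfy $\ell_{n+k}(h)\ge\nu_k(h)-\epsilon$ simultaneously for all $k\ge0$.*

*Proof.* Put $s_1=s(t,t)$, fix an integer $\tau\ge1$, and put $D=\tau t$. For $u\in\mathcal J^h_{\tau,k}$, the mean value inequality gives, for large $n$ and small $\delta$,
$$|u(z_n)|\le C_u\delta^{-N}\sup_{B(z_n,\delta)}\|h\circ f^k\|^{\tau\rho^{-k}}.$$
Take $\delta=e^{-s_1\rho^n}$. Then (4.3), Lemma 4.3 and (2.1) yield
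$$\tau\nu_k(h)-Ns_1\le\nu_0(\mathcal J^h_{\tau,k})\le\tau\nu_k(h)\le D\qquad(k\ge0).\tag{4.4}$$

(a) Put $s=s(t,D)$. Let $\mathcal P$ be the space of polynomials of degree at most $D/\vartheta^2$. Choose $l$ with $s(\dim\mathcal P)^2\le\rho^l$, and put $E=\mathcal P\circ f^l$. Apply (T1) to $\mathcal W(E)+\mathfrak m^L$, where $\vartheta L>s\operatorname{ord}\mathcal W(E)$. These choices do not depend on the orbit.

Given an orbit in $\Omega_t$, put $\tilde\nu=(\nu_{-l})^s$ and $w=\operatorname{ret}\tilde\nu$. Both take the same value, at least $\vartheta$, on $\mathfrak m$. By (4.2) and the choice of $L$, they agree on $\mathcal W(E)$. Lemma 4.4 gives
$$T^lw\le T^l\tilde\nu\le T^lw+1\quad\text{on }\mathcal P.$$
By (2.2), both valuations in this display are at least $\vartheta^2$ on $\mathfrak m$. So their values on any $u$, truncated at $D$, depend only on the Taylor polynomial of $u$ in $\mathcal P$. On $\mathcal G$, Lemma 4.3 shows that $T^l\tilde\nu$ and $\nu_0$ have the same truncations. Hence
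$$\nu_0(\mathcal J^h_{\tau,k})-1\le T^lw(\mathcal J^h_{\tau,k})\le\nu_0(\mathcal J^h_{\tau,k}),\tag{4.5}$$
and the middle term is a Lipschitz function of $w|_{E\setminus\{0\}}$ in the supremum norm, uniformly in $k$.

In each of the finitely many charts of (T1), the pullbacks of members of $E$ have only finitely many Newton polyhedra. Indeed, those whose polyhedron is not the generic one lie in finitely many proper subspaces, and one can induct on the dimension. Thus $w|_{E\setminus\{0\}}$ is described by finitely many numbers, which are bounded because $w\le s\operatorname{ord}$.

By (4.4) and (4.5), the sequences $(\nu_k(h))_{k\ge0}$ lie within $(Ns_1+1)/\tau$ of a totally bounded set. Since $\tau$ is arbitrary, they form a totally bounded set. The same follows on $\mathbb Z$. Indeed, $\Omega_t$ is invariant under translation, and any finite separated family can be translated so that its separation occurs at nonnegative indices.

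(b) Fix a ball about $0$ on which $\|h\|\le1$. Apply the Ohsawa–Takegoshi theorem to $U=\tau\rho^{-k}\log\|h\circ f^k\|$ at $z_n$. If $U(z_n)=-\infty$, there is nothing to prove. Otherwise we obtain $u\in\mathcal J^h_{\tau,k}$, bounded on half the ball independently of $n$ and $k$, with
$$|u(z_n)|=e^{-\tau\rho^n\ell_{n+k}(h)}.$$

By (4.4), $\nu_0(u)\ge\gamma_k:=\tau\nu_k(h)-Ns_1$, and $\gamma_k\le D$. Fix a basis of $\mathcal P$ adapted to $\nu_0$. The Taylor polynomial of $u$ is a combination, with uniformly bounded coefficients, of basis elements of value at least $\gamma_k$. The remainder at $z_n$ is $O(e^{-D\rho^n})$.

The basis is finite, so for most $n$ we get $|u(z_n)|\le e^{-(\gamma_k-1)\rho^n}$ for all $k$ at once. Therefore $\ell_{n+k}(h)\ge\nu_k(h)-(Ns_1+1)/\tau$, and it remains to take $\tau$ large. □

## 5. The computational order of convergence

**Theorem 5.1.** *Suppose that conditions (A) hold, and let $g$ be a tuple of analytic germs vanishing at $0$. Exactly one of the following occurs.*

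*(i) The sequence $g(z_n)$ is negligible for every $z_0\in\mathcal D$.*

*(ii) For almost every $z_0\in\mathcal D$ there is an almost periodic sequence $\psi$, with $\inf\psi>0$, such that*
$$\log\|g(z_n)\|=-\rho^n(\psi(n)+o(1)).$$
*The frequencies of $\psi$ belong to a countable set that does not depend on $z_0$.*

*The error $g(z_n)=e_n$ always falls under (ii).*

*Proof.* If all components of $g$ belong to $P$, Schwarz's lemma gives (i). This cannot happen for the error: all components of $f^{j-1}$ would then belong to $P$, and so would $\mathfrak m$. Suppose now that some component is not in $P$, and let $z_0$ be regular.

*Step 1: $\limsup b_n<\infty$.* Suppose not. Take $t_0>\max\{1,\liminf b_n\}$ and $t>C_0t_0$. There are indices $n_i'<n_i$, with $n_i'\to\infty$, such that
$$b_{n_i'}<t_0,\qquad b_n\le t\quad(n_i'\le n<n_i),\qquad b_{n_i}>t.$$
Lemma 4.2 forces $n_i-n_i'\to\infty$. A limit orbit along $\{n_i\}$ therefore has $\bar b_0\ge t$ and $\bar b_k\le t$ for $k<0$. By Lemma 4.2 again, $\bar b_k\le C_0t$ for all $k$.

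Put $M=\sup_k\nu_k(\Delta)$. By (4.1), $\sup_k\bar a_k\le M/(1-\rho^{-1})$, and hence $M\ge(1-\rho^{-1})t$. Proposition 4.5 shows that $\ell_n(\Delta)>M-2$ on a set of large indices with bounded gaps.

On the other hand, by Lemma 4.2, a limit orbit along $\{n_i'\}$ has $\nu_k(\Delta)\le C_0t_0$ for all $k\ge0$. It follows that $(1-\rho^{-1})t-2\le C_0t_0$, which is false for large $t$.

*Step 2: a single sequence describes the whole tail.* By Step 1, all limit orbits of $z_0$ belong to one set $\Omega_t$, with $t$ an integer. Let $X$ be the set of their sequences $(\nu_k(g))_k$, and take $\phi\in X$. By Proposition 4.5(b), there are $n_i\to\infty$ with
$$\ell_n(g)\ge\phi(n-n_i)-1/i\qquad(n\ge n_i).$$
A subsequence of these translates of $\phi$ converges uniformly to an almost periodic $\psi\ge\vartheta$ with the same mean. Thus $\liminf(\ell_n(g)-\psi(n))\ge0$.

Consider any free ultrafilter. Let $\phi'\in X$ be the corresponding sequence, and let $\psi'$ be the uniform limit of $\psi(n+\cdot)$ along it. Then $\phi'\ge\psi'$, so the mean of $\phi'$ is at least that of $\phi$. Since $\phi$ was arbitrary, all members of $X$ have the same mean. Hence $\phi'-\psi'$ is nonnegative with mean zero, and it vanishes.

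We have shown that $\ell_n(g)-\psi(n)$ tends to zero along every free ultrafilter, so it tends to zero.

Finally, $\psi$ belongs to the closure of the set in Proposition 4.5(a). The union of these closures over integers $t$ is separable, so it involves only countably many frequencies. □

To treat (1.2), we add the condition

**(A3)** $\|e_{n+1}\|\le C\|z_n\|\,\|e_n\|$ near the solution.

Let $F$ be analytic with $F'(x^*)$ nonsingular. Then (A1) and (A3) hold for Newton's method, the Secant method and the family (1.1), with either the integral or the coordinatewise divided difference. Indeed, if $A_n$ is the matrix used in the step, then
$$e_{n+1}=A_n^{-1}(A_n-[x_n,x^*;F])e_n.$$
Since (A3) implies $\rho>1$, only $\rho<\infty$ remains to be assumed for these methods.

**Corollary 5.2.** *Suppose that (A1)–(A3) hold. For almost every starting point in $\mathcal D$, the exact R-order is $\rho$, and*
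$$p_n=p_n^*+o(1),$$
*where $p^*$ is positive and almost periodic. The geometric mean of any $k$ consecutive terms of $p^*$ is $\rho+O(1/k)$. Moreover, the following are equivalent:*

1. *$p_{n+1}-p_n\to0$;*
2. *$p_n\to\rho$;*
3. *$\log\|e_{n+1}\|/\log\|e_n\|$ converges;*
4. *the sequence $\psi$ in (1.3) is constant.*

*Proof.* No $e_n$ vanishes identically as a function of $z_0$. So almost no orbit reaches $x^*$, and (1.3) gives the exact R-order.

Put $\chi(n)=\psi(n)-\psi(n-1)/\rho$. By (A3), $\|x_{n+1}-x_n\|/\|e_n\|\to1$. Hence the numerator of (1.2) is $-\rho^n(\chi(n)+o(1))$. By (A3), (2.2) and almost periodicity, $\chi\ge\vartheta/\rho$. We can therefore take
$$p_n^*=\rho\,\chi(n)/\chi(n-1),$$
and products of consecutive terms telescope.

An almost periodic sequence that converges is constant. So the first condition makes $p^*$ constant, and its value must be $\rho$. Then $\chi$ is constant, and so is $\psi(n)=\sum_{i\ge0}\rho^{-i}\chi(n-i)$. Likewise, the third condition makes $\psi(n+1)/\psi(n)$ constant, necessarily equal to $1$. The remaining implications are immediate. □

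**Corollary 5.3.** *Suppose in addition that $N=2$ and $\det f'\not\equiv0$. Then, for almost every starting point in $\mathcal D$, both $p_{2n}$ and $p_{2n+1}$ converge, and the product of their limits is $\rho^2$.*

*Proof.* Take $g(z)=z$. By (2.1), (4.4), (4.5) and $T^lw\le\nu_0$, each sequence $(\nu_k(g))_{k\ge0}$ is a uniform limit of sequences $(T^{l+k}w(g))_{k\geq 0}$, with $w$ monomial on a modification.

By [8, Theorem 3.1], the normalized iterates under $T^2$ of any such valuation converge pointwise. So the ratios of consecutive terms of the approximating sequences converge along even indices and along odd indices. The almost periodic sequence $\nu_{k+1}(g)/\nu_k(g)$ therefore has period two. Since $\nu_k(g)$ is bounded above and away from zero, it has period two as well, and so does $\psi$.

Finally, $\|e_n\|$ is comparable to $\|z_{n+j-1}\|$ by (A3), and the formula for $p^*$ applies. □

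## 6. Examples

### 6.1. A polynomial system

Let $F(\xi,\zeta)=(\xi+\zeta^2,\ \zeta+\xi^4)$, for which (1.1) has local order $2$ at the origin. With $h_n=\lambda(\xi_n-\xi_{n-1})$, the iteration reads
$$\xi_{n+1}=\frac{\zeta_n(\zeta_n-6\xi_n^4-8\xi_n^2h_n^2)}{1-8\xi_n\zeta_n(\xi_n^2+h_n^2)},\qquad\zeta_{n+1}=\frac{3\xi_n^4+4\xi_n^2h_n^2-4\xi_n\zeta_n^2(\xi_n^2+h_n^2)}{1-8\xi_n\zeta_n(\xi_n^2+h_n^2)}.$$
Put $\alpha_n=-\log|\xi_n|$ and $\beta_n=-\log|\zeta_n|$.

For Newton's method, start close to the origin with $\beta_0/\alpha_0$ in a compact subset of $(1,2)$. Then
$$\alpha_{n+1}=2\beta_n+O(1),\qquad\beta_{n+1}=4\alpha_n+O(1).$$
So $\rho=\sqrt8$, and $\beta_{2n}/\alpha_{2n}$ converges to a number $\theta$ close to its initial value. The computational order alternates between the limits
$$\frac{8-2\theta}{2\theta-1}\qquad\text{and}\qquad\frac{8(2\theta-1)}{8-2\theta}.$$
These depend on the starting point, while their geometric mean does not.

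For $0<\lambda\le1$, an open set of starting pairs satisfies
$$\alpha_{n+1}=2\beta_n+O(1),\qquad\beta_{n+1}=2\alpha_n+2\alpha_{n-1}+O(1).$$
Indeed, the corresponding monomials dominate near the Perron direction of this recurrence, whose matrix is primitive. Here $p_n\to\rho\approx2.383$, the real root of $\rho^3=4\rho+4$. On these orbits, the symmetric divided differences lower the order and remove the oscillation.

### 6.2. A piecewise polynomial iteration

On $\mathbb R^2=\mathbb C$, let
$$f(z)=z^2\big(\max\{\operatorname{Re}z,0\}+|z|^2\big).$$
The argument $\phi$ of the starting point is doubled at each step. Put $d_n=3$ if $\cos(2^n\phi)>0$, and $d_n=4$ otherwise. For uniformly distributed $\phi$, the $d_n$ are independent and take each value with probability $1/2$.

Almost surely $|\cos(2^n\phi)|\ge n^{-2}$ for large $n$, and then
$$\log(-\log|z_n|)=\sum_{i<n}\log d_i+O(1).$$
This random walk stays within a bounded distance of no linear function. Hence almost no nearby orbit satisfies (1.3), or even has an exact R-order. Theorem 5.1 therefore does not extend to iterations built from polynomials and absolute values.

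## 7. Conclusions

For an analytic iterative process of finite order $\rho>1$, in any dimension and with any finite memory, the number of correct digits of almost every nearby orbit is asymptotic to $\rho^n$ times an almost periodic factor. Under (A3), the computational order is asymptotically almost periodic too. Its long geometric means recover the exact R-order even when its individual values do not converge. We have not proved that the factor is periodic when $N\ge3$, and we know of no example in which it is not.
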